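# ON THE POPULATION SIZE THAT GENETIC ALGORITHMS REQUIRE IN THE WORST CASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The population size $N$ needed by a mutation-selection algorithm on $\{0,1\}^\ell$ is studied over general fitness landscapes. We construct landscapes on which the population slides toward lower fitness, although mutation is symmetric. With a matching upper bound, this shows that the worst relative loss of equilibrium fitness, compared with an infinite population, is $2^{o(\ell)}\min(1,2^\ell/N)$. Here the bitwise mutation probability $p$ tends to $0$ with $\log\log(1/p)=o(\ell)$, the size satisfies $N(1-p)^\ell\gg\ell+\log(1/p)$ and $N\le 2^{O(\ell)}$, and fitness ratios are at most $\exp(2^\ell)$. We also separate the two annealed algorithms of Del Moral and Miclo, for single-bit mutations. The one that alternates mutation and selection can miss the optimum by a constant margin for every $N$ between a multiple of $\ell$ and $2^{(1/2-\delta)\ell}$. The one that chooses between them at random converges to the optimum of every function if and only if $N>\ell$.

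**Key words.** genetic algorithms, critical population size, Wright–Fisher model, quasispecies, generalized simulated annealing

**AMS subject classifications.** 60J10, 92D15, 65C35

**Introduction.** Let $S$ be a finite set, $M$ an irreducible Markov kernel on $S$, and $w:S\to(0,\infty)$ a fitness function. The genetic algorithm without crossover, or Wright–Fisher model, is the Markov chain $X_n\in S^N$, $N\ge2$, in which, given $X_n$, the individuals of $X_{n+1}$ are independent with law

$$\Psi(\eta_n)M,\qquad\text{where}\quad \eta_n=\frac1N\sum_{i=1}^N\delta_{X_n^i},\qquad \Psi(\eta)(x)=\frac{w(x)\eta(x)}{\eta(w)}.$$

Let $\pi$ be its invariant law and $\lambda_N=\exp E_\pi\log\eta_0(w)$ its long-run mean fitness. For an infinite population this quantity becomes the Perron eigenvalue $\lambda$ of the matrix $M(x,y)w(y)$, as in Eigen's quasispecies theory [9]. We ask how large $N$ must be for the algorithm to work on every landscape. The main example is

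$$S=\{0,1\}^\ell,\qquad M(x,y)=p^{d(x,y)}(1-p)^{\ell-d(x,y)},\tag{1}$$

with $d$ the Hamming distance.

Several results suggest that $N$ of order $\ell$ should be enough. Cerf [3] and Del Moral and Miclo [6] proved that annealed algorithms converge above a critical size. In [6] this size is proportional to the diameter of $S$, with a factor that grows like the inverse of the smallest fitness gap. On the sharp peak landscape the critical size is proportional to $\ell$ (Cerf [4]). For rare mutations, the theory of Sella and Hirsh [18] describes the equilibrium by a Gibbs law close to $w^{2N}$, whose mean loss of log-fitness is $O(\ell/N)$. For general landscapes, convergence as $N\to\infty$ with $\ell$ fixed is well known [8]. So are time-uniform particle estimates [2, 5, 7, 17], whose constants depend on mixing or stability rates. Whether the infinite model describes populations much smaller than $|S|$ has been debated; see Wilke [21].

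Our main result is that, in the worst case, the population must be about as large as the whole search space. Suppose that $p\to0$, $\log\log(1/p)=o(\ell)$, $N(1-p)^\ell\gg\ell+\log(1/p)$, and $N\le2^{O(\ell)}$. Then

$$\sup_w\Big(1-\frac{\lambda_N}{\lambda}\Big)=2^{o(\ell)}\min\Big(1,\frac{2^\ell}{N}\Big),\tag{2}$$

the supremum being over all $w$ with $\max w/\min w\le\exp(2^\ell)$. On the bad landscapes, with high probability, every individual falls short of the optimal log-fitness by at least $2^{\ell-o(\ell)}/N$.

The cause is a ratchet. A population can cross a fitness valley without fixing the intermediate type, at a rate that depends on the depth of the valley below the *resident* type. This is the stochastic tunnelling of [13, 20]. It violates detailed balance slightly, and we rectify the violation along an exponentially long sawtooth ridge, as in a Brownian motor [16]. Unlike Muller's ratchet [12], this one needs no excess of harmful mutations, and it operates even when $N\ell p\ll1$.

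Section 1 contains the positive results. In section 1.1 we bound $1-\lambda_N/\lambda$ for any reversible nonnegative definite kernel, with no spectral gap assumption. Section 1.2 concerns the two annealed algorithms of [6],

$$Q_\beta=Q^{(1)}_\beta Q^{(2)}_\beta\qquad\text{and}\qquad\tilde Q_\beta=\alpha Q^{(1)}_\beta+(1-\alpha)Q^{(2)}_\beta,\quad 0<\alpha<1,$$

where $Q^{(1)}_\beta$ is mutation and $Q^{(2)}_\beta$ is selection. When mutations follow the edges of a graph at constant cost, we show that $\tilde Q_\beta$ converges for every fitness function as soon as $N$ exceeds the diameter.

Section 2 treats binary strings. We build the ridge in section 2.1 and prove (2) in section 2.2. In section 2.3 we show that the ratchet survives annealing for $Q_\beta$, so that the two algorithms of [6] are exponentially far apart in the population they need. Our bad landscapes depend on the parameters of the algorithm and are very unfit off the ridge. All statements concern the current population at equilibrium, or in the annealing limit, and not the best point ever visited.

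## 1. General results.

**1.1. The fitness of a finite population.** Assume that $M$ is reversible with respect to a probability $m$ and nonnegative definite on $L^2(m)$. Let $h>0$ satisfy $M(wh)=\lambda h$, and put

$$B=\frac{\max w}{\lambda\min m},\qquad\Omega=\log\frac{\max h}{\min h},\qquad\Gamma=\log\frac{\max w}{\min w}.$$

THEOREM 1. *There is an absolute constant $C$ such that*

$$0\le1-\frac{\lambda_N}{\lambda}\le C\,\frac BN\,\log(5|S|)\,\big(\Omega+\log(N+\Gamma)\big).$$

We will show that the population spends almost all its time in a cone around the top of the spectrum. Scalar products and norms are those of $L^2(m)$. Normalize $w$ so that $\lambda=1$; then $\max w\ge1$.

Let $T=M^{1/2}$ and $H=TwT$. Then $T1=1$ and $0\le H\le I$. Normalize $h$ by $m(wh^2)=1$. The vector $\phi=T(wh)$ satisfies $\|\phi\|=1$, $H\phi=\phi$, and $T\phi=h$. Set

$$g_x=w(x)\,T\big(1_x/m(x)\big),\qquad Z_n=\sum_x\eta_n(x)g_x,\qquad Y_n=Z_n/\eta_n(w).$$

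We have $\langle g_x,1\rangle=w(x)$ and $\langle g_x,\phi\rangle=w(x)h(x)$. Since $w(x)M(x,x)\le1$, we also have $\|g_x\|^2=w(x)^2M(x,x)/m(x)\le B$. It follows that

$$\langle Y_n,1\rangle=1,\qquad1\le\|Y_n\|\le\sqrt B,\qquad\langle Y_n,\phi\rangle\ge\min h\ge e^{-\Omega}/\sqrt B.\tag{3}$$

Given $X_n$, the vector $Z_{n+1}$ is an average of $N$ independent vectors $g_x$ with mean $HY_n$. Write $Z_{n+1}=HY_n+\zeta$ and $\sigma^2=B/N$. Conditionally on $X_n$, we have $E\|\zeta\|^2\le\sigma^2$ and

$$Ee^{\langle v,\zeta\rangle}\le e^{\sigma^2\|v\|^2/2},\qquad Ee^{s\|\zeta\|^2}\le e^{8s\sigma^2}\quad\text{for }0\le s\le1/(8\sigma^2).\tag{4}$$

The first bound is Hoeffding's lemma. For the second, the bounded differences inequality [1] gives $P(\|\zeta\|>\sigma(1+u))\le e^{-u^2/2}$. Hence $E\exp(\|\zeta\|^2/8\sigma^2)\le2e^{1/4}\le e$, and Jensen's inequality gives the other values of $s$.

With $C_0$ a large absolute constant, let

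$$\mathcal L=\Omega+\log(N+\Gamma),\qquad\kappa=C_0\mathcal L,\qquad\gamma=2^{10}\kappa\sigma^2,\qquad\delta=4\gamma\log(5|S|).$$

We may assume $\delta\le1/4$, since the upper bound is trivial otherwise. Then $B\le N$, $\kappa\sigma^2\le2^{-10}$, and $\delta\ge16\sigma^2\ge1/N$.

We choose a level by averaging, in the spirit of Cartan's lemma. Remove from $[1-2\delta,1-\delta]$ the points within $\delta/(4|S|)$ of an eigenvalue of $H$. At least half of the interval remains. On what remains, $\int dt/|t-\mu|\le2\log(5|S|)$ for each eigenvalue $\mu$. As $\|1\|=1$, some remaining $t$ satisfies $\langle1,|H-t|^{-1}1\rangle\le1/\gamma$. By the Cauchy–Schwarz inequality and (3),

$$\langle Y_n,|H-t|Y_n\rangle\ge\gamma.\tag{5}$$

Let $\Pi$ be the spectral projection of $H$ on $(t,1]$, let $\Pi'=I-\Pi$, and put $\theta(y)=\|\Pi y\|^2/\|y\|^2$ and $\theta_n=\theta(Y_n)$.

LEMMA 1. *If $\theta_n\ge1/4$, then $E(e^{-\kappa\theta_{n+1}}\mid X_n)\le e^{-\kappa\theta_n}+e^{-\kappa/2}$.*

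LEMMA 2. *Let $\tau=\inf\{n\ge0:\theta_n\ge1/2\}$. From any population, $P(\tau\le n_0)\ge r$, where $n_0$ and $1/r$ are at most $e^{C\mathcal L}$ and $C$ does not depend on $C_0$.*

*Proof of Lemma 1.* Let $u=HY_n$, so that $\|u\|\ge t\|\Pi Y_n\|\ge1/4$. We first expand $\theta$ around $u$.

Put $A=\Pi-\theta(u)I$ and $\Delta=\theta(u+z)-\theta(u)$. Then $\|A\|\le1$, $\|Au\|\le\|u\|/2$, and

$$\Delta\|u+z\|^2=2\langle Au,z\rangle+\langle z,Az\rangle.$$

Also $|\Delta|$ is at most the sine of the angle between $u$ and $u+z$, hence at most $\min(1,\|z\|/\|u\|)$. Therefore

$$\Delta\ge\langle v,z\rangle-4\|z\|^2/\|u\|^2,\qquad v=2Au/\|u\|^2,\qquad\|v\|\le1/\|u\|.$$

Take $z=\zeta$. The Cauchy–Schwarz inequality and (4) give, for $\kappa\ge32$,

$$E\big(e^{-\kappa(\theta_{n+1}-\theta(u))}\mid X_n\big)\le\exp\frac{(\kappa^2+32\kappa)\sigma^2}{\|u\|^2}\le\exp\frac{\kappa\gamma}{512\|u\|^2}.\tag{6}$$

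Next let $b_+=\|\Pi u\|^2-t^2\|\Pi Y_n\|^2$ and $b_-=t^2\|\Pi'Y_n\|^2-\|\Pi'u\|^2$. Both are nonnegative. By (5), their sum is $\langle Y_n,|H^2-t^2|Y_n\rangle\ge\gamma/2$. A direct computation gives

$$\theta(u)-\theta_n=\frac{(1-\theta_n)b_++\theta_nb_-}{\|u\|^2}.$$

If $\theta_n\le3/4$, this is at least $\gamma/(8\|u\|^2)$, which outweighs the exponent in (6). If $\theta_n>3/4$, then $\theta(u)>3/4$, and (6) bounds the expectation in the lemma by $e^{-3\kappa/4+\kappa\gamma/32}\le e^{-\kappa/2}$. □

*Proof of Lemma 2.* Let $\bar Y_0=Y_0$ and $\bar Y_{n+1}=\langle\bar Y_n,1\rangle Z_{n+1}$, so that $\bar Y_n$ is a positive multiple of $Y_n$. Put

$$D_n=\frac{\langle\bar Y_n,\phi\rangle}{\langle Y_0,\phi\rangle},\qquad G_n=D_n\frac{\|\Pi'\bar Y_n\|}{\langle Y_0,\phi\rangle}.$$

The process $D_n$ is the usual positive martingale of particle approximations [5], with mean one. By (3), $G_0\le Be^\Omega$.

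Suppose $\tau>n$, so that $\|\Pi'Y_n\|^2\ge1/2$. Replacing one child by an independent copy moves $Z_{n+1}$ by at most $2\sqrt B/N$. By exchangeability of the children,

$$E\big(\langle Z_{n+1},\phi\rangle\|\Pi'Z_{n+1}\|\mid X_n\big)\le\langle Y_n,\phi\rangle\Big(\sqrt{t^2\|\Pi'Y_n\|^2+\sigma^2}+\frac{2\sqrt B}N\Big)\le(t+5\sigma^2)\langle Y_n,\phi\rangle\|\Pi'Y_n\|.$$

Thus $E(G_n;\tau>n)\le Be^\Omega(1-\delta/2)^n$.

On $\{\tau>n\}$ we have $D_n^2\le G_n$. We also have $\langle\bar Y_{n+1},\phi\rangle\le\sqrt{2B}\,\|\Pi'\bar Y_n\|$, so the conditional mean of $D_{n+1}^2$ is at most $\sqrt{2B}\,G_n$. With $n_0=\lceil2\delta^{-1}\log(4Be^\Omega)\rceil$, and unless $\tau=0$, we obtain

$$E(D_{n_0};\tau>n_0)\le1/2,\qquad E(D_\tau^2;\tau<\infty)\le3B^{3/2}e^\Omega/\delta.$$

Optional stopping gives $E(D_\tau;\tau\le n_0)\ge1/2$. Hence $P(\tau\le n_0)\ge\delta e^{-\Omega}/(12B^{3/2})$. □

*Proof of Theorem 1.* Take $n=n_0\lceil\kappa/r\rceil$, which is at most $e^{\kappa/16}$ if $C_0$ is large. By Lemma 2, $P(\tau>n)\le e^{-\kappa}$. By Lemma 1 and optional stopping, $\theta$ falls below $1/4$ within $n$ steps after $\tau$ with probability at most $(n+1)e^{-\kappa/4}$. Consequently $\pi(\theta_0<1/4)\le e^{-\kappa/8}$.

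Since $Z_1=\eta_1(w)Y_1$, stationarity gives $\log\lambda_N=E_\pi\log(|Z_1|/|Y_0|)$ for any positively homogeneous function $|\cdot|$ that is positive on these vectors. The choice $|y|=\langle y,\phi\rangle$ and Jensen's inequality show that $\lambda_N\le1$.

Now choose $|y|=\max(\|\Pi y\|,\|y\|/2)$. In all cases $\log(|Z_1|/|Y_0|)\ge-\Gamma-\log(2\sqrt B)$. If $\theta_0\ge1/4$, then

$$|Z_1|/|Y_0|\ge t(1+\xi)^+,\qquad\xi=\langle\zeta,\Pi HY_0\rangle/\|\Pi HY_0\|^2.$$

The variable $\xi$ is centered, with variance at most $16\sigma^2$. By (4), $P(\xi<-1/2)\le e^{-1/(128\sigma^2)}\le e^{-\kappa}$. Using $\log(1+\xi)\ge\xi-\xi^2$ for $\xi\ge-1/2$, we find

$$\log\lambda_N\ge\log t-16\sigma^2-2e^{-\kappa/8}\big(\Gamma+\log(2\sqrt B)\big)\ge-6\delta.\qquad\square$$

*Example.* For (1) with $p\le1/2$, the kernel is symmetric and nonnegative definite. We have $\lambda\ge(1-p)^\ell\max w$ and $\Omega\le\ell\log(1/p)$. Hence

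$$1-\frac{\lambda_N}\lambda\le C\,\frac{\ell\,2^\ell}{N(1-p)^\ell}\big(\ell\log(1/p)+\log(N+\Gamma)\big).\tag{7}$$

**1.2. General results on the annealed algorithms.** Let $S$ now be a connected graph with distance $d$ and diameter $R$, and let $q$ be a Markov kernel that is positive exactly on the edges. Fix $a>0$ and a function $f:S\to\mathbb R_+$ to be minimized. Under $Q^{(1)}_\beta$, each individual moves independently from $x$ to $y\neq x$ with probability $q(x,y)e^{-a\beta}$. Under $Q^{(2)}_\beta$, the $N$ children are drawn independently from the population with weights $e^{-\beta f}$.

On the exponential scale, each mutation costs $a$. Each selected child $y$ costs $f(y)$ minus the least value of $f$ in the population from which it is drawn. For either algorithm, let $V(u,v)$ be the least cost of a one-step transition between populations $u$ and $v$. We use the following facts from [6, Proposition 1, Corollary 1, Lemma 2, Proposition 3]; see also [10].

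1. The invariant law $\pi_\beta(u)$ lies between constant multiples of $e^{-\beta W(u)}$, where the virtual energy $W$ has minimum $0$.
2. Define the elevation of a sequence of populations as the maximum of $\min(W(u)+V(u,v),W(v)+V(v,u))$ over its consecutive terms $u,v$. Let $e(u,v)$ be the least elevation of a sequence from $u$ to $v$, and let $c=\max_{u,v}(e(u,v)-W(u)-W(v))$. Run the algorithm in continuous time with $\beta_t=c_0^{-1}\log t$ for large $t$, where $c_0>c$. Then its law at time $t$ is within $o(1)$ of $\pi_{\beta_t}$ in total variation.
3. The zeros of $W$ are uniform populations $(x)=(x,\dots,x)$. Let $U(x,y)$ be the least cost of a path from $(x)$ to $(y)$ with no uniform population in between. Up to an additive constant, $W(x):=W((x))$ is the least $U$-cost of a spanning tree of $S$ directed toward $x$.

Stationarity gives $W(v)\le W(u)+V(u,v)$. Balancing the flux of the chain with rates $e^{-\beta U}$ across the boundary of a proper nonempty subset $J\subset S$ gives

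$$\min_{x\in J,\,y\notin J}\big(W(x)+U(x,y)\big)=\min_{x\notin J,\,y\in J}\big(W(x)+U(x,y)\big).\tag{8}$$

Along a path we fix a parent for each child. The *main line* is the line of ancestors of the first individual of the final population. Part (a) below is essentially Lemma 5 of [6].

LEMMA 3. (a) *A sequence of mutation and selection steps from $(x)$ to a population in which every individual has $f\ge f(x)+\Delta$, with $\Delta>0$, costs at least $N\min(a,\Delta)$.*

(b) *For $\tilde Q_\beta$ we have $U(x,y)\le a\,d(x,y)+N(f(y)-f(x))^+$. If $N>R$ and $U(x,y)\le aR$, equality holds.*

*Proof.* Fix $t\in(f(x),f(x)+\Delta)$, and call an individual *high* if $f>t$ and *low* otherwise. Let $s(t)$ count the high children produced by those selections that act on a population containing a low individual. The total selection cost is at least $\int s(t)\,dt$.

Consider the first time at which all individuals are high. If it follows a selection, then $s(t)\ge N$. Otherwise, let $n$ be the number of high individuals just after the last earlier selection, with $n=0$ if there is none. Then $s(t)\ge n$, and each of the other $N-n$ individuals must mutate. If there are $j$ mutations in all, the cost is therefore at least $aj+(N-j)^+\Delta$. This proves (a).

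For the inequality in (b), move one individual along a geodesic and then select it $N$ times.

For the equality, take a path of cost at most $aR$ from $(x)$ to $(y)$. Its main line carries at least $d(x,y)\ge1$ mutations, so we may assume $\Delta=f(y)-f(x)>0$. Let $j$ now count the mutations off the main line; then $j\le R-1\le N-2$. We claim that $s(t)\ge N-j$.

Only the second case above needs proof. There $j\ge N-n-1$, so $n\ge1$. If the main line is high just after the selection considered, then $j\ge N-n$ and the claim holds. If it is low, follow a high individual backward to the mutation that last made its line high. There are two possibilities.

- That mutation is off the main line. Then again $j\ge N-n$.
- It is on the main line. Then the two lines separated at an earlier selection, from a high parent, and $s(t)\ge n+1\ge N-j$.

The path therefore costs at least $a\,d(x,y)+aj+(N-j)\Delta$. If $\Delta>a$, this exceeds $aN>aR$. So $\Delta\le a$, and the cost is at least $a\,d(x,y)+N\Delta$. □

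THEOREM 2. *Let $N>R$. For $\tilde Q_\beta$ and every $f$, the zeros of $W$ are uniform populations on minimizers of $f$, and $c\le aR$. Hence any one schedule with $c_0>aR$ brings the whole population to the minimizers, in probability, whatever $f$ is.*

*Proof.* Let $x^*$ minimize $f$, and suppose $f(y)>f(x^*)$. Take an optimal tree directed toward $y$, and follow its branch from $x^*$ to $y$. By Lemma 3(b), reversing an arrow $u\to v$ of cost at most $aR$ lowers the cost by at least $N(f(v)-f(u))$.

If all arrows of the branch cost at most $aR$, reverse them all. Otherwise, let $u\to v$ be the first that costs more. Delete it, reverse the branch from $x^*$ to $u$, and add the arrow $y\to x^*$, which costs at most $aR$. In both cases we obtain a strictly cheaper tree directed toward $x^*$. Thus $W(y)>W(x^*)$.

From any population $u$, the population $(x^*)$ is reached at cost at most $aR$. Such a path has elevation at most $W(u)+aR$. Joining any two populations through $(x^*)$ gives $c\le aR$. □

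## 2. Applications to binary strings.

**2.1. Long ridges.** Both negative results use a path that almost fills the cube and keeps away from itself. Such paths are studied as circuit codes [15, 19]. We need a separation that may grow linearly with $\ell$, and we give a direct construction.

LEMMA 4. *For each $\delta\in(0,1)$ there is $c_1>0$ with the following property. If $\ell$ is large and $k$ is even, with $2\le k\le c_1\ell$, there are $x_0,\dots,x_K\in\{0,1\}^\ell$ with $K=\lceil2^{(1-\delta)\ell}\rceil$ and*

$$d(x_i,x_{i+1})=2k,\qquad d(x_i,x_{i+2})\ge3k,\qquad d(x_i,x_j)\ge4k\quad\text{if }|i-j|\ge3.$$

*Proof.* Put $v=\sum_{j\le4k+2}\binom\ell j$, $r=\lfloor2\log_2v\rfloor+1$, $n=8(3r+1)$, and $b=\ell-3r-n$. Then $r\ge k$, and $b\ge(1-\delta)\ell+1$ if $c_1$ is small.

List $\{0,1\}^b$ as $a_1,\dots,a_{2^b}$, with consecutive words differing in one bit. Since $2^r>v^2$, we can greedily choose labels $\chi_s\in\{0,1\}^r$ such that $d(\chi_s,\chi_{s'})\ge4k$ whenever $0<d(a_s,a_{s'})\le4k+2$.

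Define a walk $(y_u)$ in $\{0,1\}^{b+3r}$. Its phase $t$ goes from $(a_{t-1},\chi_{t-1},\chi_{t-1},\chi_{t-1})$ to $(a_t,\chi_t,\chi_t,\chi_t)$ in $3r+1$ steps. It first changes the word, and then rewrites the three label fields in turn, one bit per step. A step may change nothing. At every moment, at least two fields hold a complete label.

Suppose $d(y_u,y_{u'})<4k$, with $u$ in phase $t$ and $u'$ in phase $t'$. Some field is complete at both times. It holds $\chi_s$ and $\chi_{s'}$, with $s\in\{t-1,t\}$ and $s'\in\{t'-1,t'\}$. Then $d(a_s,a_{s'})\le4k+2$ and $d(\chi_s,\chi_{s'})<4k$, so $s=s'$. Hence $|u-u'|\le2(3r+1)=n/4$.

The last $n$ bits form a clock $o(j)$, obtained by flipping these bits one at a time in cyclic order. Thus $d(o(j),o(j'))=|j-j'|$ whenever $|j-j'|\le n$. Set

$$x_i=(y_{ik/2},o(j_i)),\qquad j_{i+1}-j_i=2k-d(y_{ik/2},y_{(i+1)k/2})\in[3k/2,2k].$$

There are at least $2^b$ such points, and consecutive ones are at distance $2k$. If the first components of $x_i$ and $x_{i'}$ are at distance less than $4k$, then $2k|i-i'|\le n$. Their clocks are then at distance at least $3k|i-i'|/2$. □

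**2.2. Fixed mutation and selection.**

**2.2.1. Construction and notation.** We return to (1). Put $\nu=(1-p)^\ell$, $\bar N=N\nu$, and $\rho=p/(1-p)$, so that $M(x,y)=\nu\rho^{d(x,y)}$. Fix $\delta\in(0,1)$ and $A\ge1$, and assume

$$\ell\ge\ell_0,\qquad p\le p_0,\qquad\log(1/p)\le2^{\delta\ell/4},\qquad\bar N\ge C_1(\ell+\log(1/p)),\qquad N\le2^{A\ell}.\tag{9}$$

The constants $\ell_0,p_0,C_1$ will depend only on $\delta$ and $A$. Let $k$ be the least even integer for which $\epsilon:=\rho^k\le2^{-100A\ell}$. If $p_0$ is small, Lemma 4 applies with $\delta/2$ in place of $\delta$. It provides *peaks* $x_0,\dots,x_K$ with $K=\lceil2^{(1-\delta/2)\ell}\rceil$.

Let $\vartheta\in(0,1/10)$ be a small absolute constant, to be fixed below, and put $L=50\vartheta^{-1}\log(1/\epsilon)$. Since $\log(1/\epsilon)\le100A\ell+2\log(1/p)$, we can choose $C_1$ so that $L\le\vartheta\bar N$. All constants in $O(\cdot)$ are absolute and do not depend on $\vartheta$.

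For each odd $i<K$, choose a *bridge* $z_i$ at distance $k$ from both $x_i$ and $x_{i+1}$. The *ridge* $\Sigma$ consists of the peaks and bridges. Define

$$w(x_i)=\exp\Big(-\frac{1_{\{i\text{ odd}\}}+i/(8L)}{\bar N}\Big),\qquad w(z_i)=\Big(1-\frac L{\bar N}\Big)w(x_i),\qquad w=\frac{\epsilon^3}N\min_\Sigma w\ \text{ off }\Sigma.$$

Then $\max w=w(x_0)=1$ and $\Gamma\le2^\ell$. The triangle inequality gives three facts.

- Distinct ridge points are at distance at least $k$.
- The bridge $z_i$ is at distance at least $2k$ from every peak other than $x_i$ and $x_{i+1}$.
- The ridge points at distance less than $3k$ from $x_i$ are among $x_{i-1},x_i,x_{i+1}$ and the bridges between $x_{i-2}$ and $x_{i+2}$. Each of these bridges has fitness at most $1-L/(2\bar N)$ times that of each of these peaks.

When the ridge is occupied, we generate a child by choosing a parent among the ridge individuals, proportionally to $w$, and mutating it. Independently, an *accident* occurs with probability $\epsilon^3$. The choice of $w$ off $\Sigma$ lets us realize the true chain by overruling the parent only at accidents.

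A child equal to its parent is a *copy*; this has probability $\nu$ for every parent. A child at another ridge point is a *jump*, whose length is its distance from the parent. A jump of length $d$ has probability at most $2^\ell\rho^d$. We also consider *modified chains*, in which accidents are ignored and certain jumps are *cancelled*, the child being placed off the ridge.

Let $\mathcal C_i$ be the set of populations whose only ridge type is $x_i$. Let $\mathcal Z$ be the set of those whose only ridge type is a bridge, and $\mathcal D$ the set of those with no ridge individual. Put

$$\mathcal C=\bigcup_i\mathcal C_i,\qquad\mathcal A=\mathcal C\cup\mathcal Z\cup\mathcal D,\qquad\tau=\inf\{n\ge1:X_n\in\mathcal A\}.$$

An excursion from $\mathcal C_i$, up to time $\tau$, is *regular* if the following conditions hold:

- $\tau\le N^5$, and there is no accident;
- its jumps, including cancelled ones, have total length less than $3k$;
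- each generation contains at least $\bar N/2$ copies;
- bridges never make up more than a fraction $\vartheta/2$ of the ridge individuals.

A regular excursion from $\mathcal C_i$ ends in $\mathcal C_{i-1}\cup\mathcal C_i\cup\mathcal C_{i+1}$.

**2.2.2. A ratchet theorem.** As is usual for rare mutations [11], we study the chain at its visits to $\mathcal A$. Two lemmas describe these visits.

LEMMA 5. (a) *From any population, $E\tau\le17N^3$ and $P(\tau>N^5)\le\epsilon^3$.*

(b) *An excursion from $\mathcal C_i$ is irregular with probability $O(\epsilon^{5/2})$.*

(c) *From $\mathcal Z$, we have $P(X_\tau\in\mathcal C)\ge\epsilon/(2N^2)$.*

*Parts* (a) *and* (b) *also hold for modified chains started outside $\mathcal D$.*

LEMMA 6. *Let $j=i\pm1$ and $\alpha=\bar N\log(w(x_j)/w(x_i))$. From any population in $\mathcal C_i$, we have $P(X_\tau\in\mathcal C_j)=(1+O(\vartheta/L))P_{ij}$, where*

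$$P_{ij}=\epsilon^2\,\frac{2\alpha}{1-e^{-2\alpha}}\times\begin{cases}1&\text{if no bridge joins }x_i\text{ and }x_j,\\ \bar N/(L-1)&\text{if }i\text{ is odd and }j=i+1,\\ \bar N/L&\text{if }j\text{ is odd and }i=j+1.\end{cases}$$

The difference between the last two lines drives the ratchet.

THEOREM 3. *Let $\delta\in(0,1)$ and $A\ge1$. There are $\ell_0,p_0,C_1$ such that, under* (9), *some fitness function with $\Gamma\le2^\ell$ satisfies*

$$\pi\Big(\max_iw(X_0^i)\le e^{-D}\max w\Big)\ge1-2^{-\ell}\qquad\text{and}\qquad\lambda_N\le e^{-D}\lambda,\qquad\text{where }D=\frac{2^{(1-\delta)\ell}}N.$$

*Proof.* The restriction of $\pi$ to $\mathcal A$ is invariant for the chain observed at its visits to $\mathcal A$. For that chain, the flux from $\mathcal C$ to $\mathcal Z\cup\mathcal D$ is $O(\epsilon^{5/2})$ by Lemma 5(b). The reverse flux is equal to it.

Balance the flux across the boundary of $\mathcal C_0\cup\dots\cup\mathcal C_i$. Since $P_{i,i+1}$ is at least a constant times $\epsilon^2$, we get

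$$\pi(\mathcal C_i)\le\big(1+O(\vartheta/L)\big)\frac{P_{i+1,i}}{P_{i,i+1}}\,\pi(\mathcal C_{i+1})+O(\epsilon^{1/2}).$$

Changing $\alpha$ to $-\alpha$ multiplies $2\alpha/(1-e^{-2\alpha})$ by $e^{-2\alpha}$. The values of $\alpha$ on two consecutive links add up to $-1/(4L)$, and exactly one of the two links has a bridge. The product of two consecutive coefficients is therefore

$$e^{1/(2L)}\Big(1-\frac1L\Big)\big(1+O(\vartheta/L)\big).$$

We now fix $\vartheta$ so that this is at most $e^{-1/(4L)}$. Then $\pi(\mathcal C_i)\le e^{-1/(4L)}\pi(\mathcal C_{i+2})+O(\epsilon^{1/2})$. By iteration,

$$\sum_{i\le K/2}\pi(\mathcal C_i)=O\big(Ke^{-K/(16L)}+KL\epsilon^{1/2}\big).$$

Lemma 5(c) and the bound on the reverse flux give $\pi(\mathcal Z)=O(N^2\epsilon^{3/2})$. By Lemma 5(a),

$$\pi(\mathcal A^c)\le17N^3P_\pi(X_0\in\mathcal A,\ X_1\notin\mathcal A).$$

Leaving $\mathcal A$ from $\mathcal C\cup\mathcal Z$ requires a jump or an accident, which has probability $O(N2^\ell\epsilon)$. The one-step flux out of $\mathcal D$ equals the flux into $\mathcal D$, which is at most $(1-\nu/2)^N\le\epsilon^3$. Hence $\pi(\mathcal A^c)\le\epsilon^{1/2}$.

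By (9), $K/(16L)\ge3\cdot2^{(1-\delta)\ell}$ and $K/L\ge2^{\ell/5}$ for large $\ell$. With probability at least $1-2^{-\ell}$, the population thus lies in $\mathcal D$ or in some $\mathcal C_i$ with $i>K/2$. In that case every individual has fitness at most $e^{-3D}$, and also $\min_\Sigma w\le e^{-3D}$. This proves the first assertion.

For the second, let $\hat w=\max(\min_\Sigma w,\max_iw(X_0^i))\le1$. Then $\eta_0(w)\le\hat w\,(\eta_0(\Sigma)+\epsilon^3/N)$. Any string has at most one ridge point at distance less than $k/2$, so

$$E_\pi\eta_0(\Sigma)\le\max_xM(x,\Sigma)\le\nu(1+2^\ell\epsilon^{1/2}).$$

Since $\nu\ge1/N$, Jensen's inequality gives

$$\log\lambda_N\le-3D(1-2^{-\ell})+\log\nu+O(2^\ell\epsilon^{1/2})\le\log\nu-D.$$

Finally, $\lambda\ge\nu$. □

As $\delta$ is arbitrary, Theorem 3 and (7) give the main result.

COROLLARY 1. *Let $\ell\to\infty$ with $p\to0$, $\log\log(1/p)=o(\ell)$, $N\le2^{O(\ell)}$, and $N(1-p)^\ell/(\ell+\log(1/p))\to\infty$. Then* (2) *holds, the supremum being over $\Gamma\le2^\ell$. For fixed $\delta>0$, this supremum tends to $1$ if $N\le2^{(1-\delta)\ell}$ and to $0$ if $N\ge2^{(1+\delta)\ell}$.*

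It remains to prove the two lemmas.

*Proof of Lemma 5.* (a) First cancel all jumps and ignore accidents. Let $q$ be the frequency, among ridge individuals, of a fittest type present. Given that there are $n'\ge1$ copies, the next frequency $q'$ is such that $n'q'$ is binomial with parameters $n'$ and $\hat q\ge q$. If $n'=0$, the chain is in $\mathcal D$, and we define $q'$ as if $n'=1$. While $0<q<1$,

$$E(q'^2)\ge\hat q^2+\frac{\hat q(1-\hat q)}N\ge q^2+\frac{q(1-q)}N\ge q^2+\frac1{2N^2}.$$

The type is therefore fixed or lost in mean time at most $2N^2$. There are at most $N$ types, so $\mathcal A$ is reached in mean time at most $2N^3$.

A jump or an accident occurs in $8N^3$ generations with probability at most $1/4$. So the true chain, and any modified chain, reaches $\mathcal A$ in that time with probability at least $1/2$. Both assertions follow, because $N\ge L/\vartheta$.

(b) By (a), we need only consider the first $N^6$ births. An accident, or a generation with fewer than $\bar N/2$ copies, has probability at most $N^6\epsilon^3+N^5e^{-\bar N/8}$.

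Every jump has length at least $k$. If the total length reaches $3k$, then some set of at most three jumps already has total length at least $3k$. This has probability at most $3(\ell2^\ell N^6)^3\epsilon^3\le\epsilon^{5/2}$.

Until one of these events occurs, let $q$ be the fraction of bridges among ridge individuals. Put $b=L/(2\bar N)$ and $\kappa=L/8$. If $q\le1/2$, a bridge is chosen as parent with probability

$$\hat q\le\frac{(1-b)q}{1-bq}\le(1-b/2)q.$$

Given $n'\ge\bar N/2$ copies, the fraction $q^\circ$ of bridges among them satisfies

$$Ee^{\kappa q^\circ}\le\exp\big(\kappa\hat q(1+\kappa/n')\big)\le e^{\kappa q}.$$

Each jump adds at most $2/\bar N$ to this fraction. Let $j_n\le2$ count the jumps up to time $n$. Then $\exp(\kappa q_n-2\kappa j_n/\bar N)$, set to zero when one of the preceding events occurs, is a supermartingale until $q_n$ exceeds $\vartheta/2$. That happens with probability at most $2e^{-\kappa\vartheta/2}\le2\epsilon^3$.

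(c) If the bridge is $z_i$, the first child jumps to $x_i$ with probability $\nu\epsilon\ge\epsilon/N$. Condition on this, and cancel all other jumps. The frequency of the fitter type $x_i$ is then a submartingale starting from at least $1/N$, so it ends at $1$ with probability at least $1/N$. The chance of another jump, an accident, a generation without copies, or $\tau>N^5$ is at most $1/(2N)$. □

*Proof of Lemma 6.* Write $x=x_i$ and $y=x_j$. Let $z$ be the bridge joining them, if there is one.

A regular excursion that ends in $\mathcal C_j$ contains either the single jump $x\to y$, or exactly the two jumps $x\to z$ and $z\to y$. Its first jump occurs at time 1, since otherwise $\tau=1$. Consider the modified chain that keeps only $x\to y$ and $x\to z$ at time 1, and $z\to y$ afterward. If either chain makes a regular excursion ending in $\mathcal C_j$, no jump is cancelled and the two chains agree on the ridge. By Lemma 5(b), we may work with the modified chain at the price of an error $O(\epsilon^{5/2})$.

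Let $n_x,n_y,n_z$ count the three types, and put

$$r=\frac{n_y}{n_x+n_y},\qquad\xi=\frac{n_z}{n_x+n_y},\qquad s=\frac\alpha{\bar N},\qquad\omega=\frac{w(z)}{w(x)}=1-\frac{L'}{\bar N}.$$

Here $1/2\le|\alpha|\le2$. We have $L'=L$ if $i$ is odd, and $L'=L+1+O(\vartheta)$ if $i$ is even. Without a bridge, $\xi$ is identically zero. Stop the chain at $\tau'$, the minimum of $\tau$ and the first time at which $\xi>\vartheta$. On regular excursions, $\tau'=\tau$.

*One step.* At times $1\le n<\tau'$, a child has type $x$, $y$, or $z$ with probabilities

$$\frac{\nu(1-r)}\Theta,\qquad\frac{\nu(re^s+\epsilon\omega\xi)}\Theta,\qquad\frac{\nu\omega\xi}\Theta,\qquad\text{where }\Theta=1-r+re^s+\omega\xi.$$

The number $n'$ of children of type $x$ or $y$ is binomial with parameters $N$ and $\chi=\nu(1+O(\xi))$. Given $n'\ge1$, the next values $r'$ and $\xi'$ are independent, and $n'r'$ is binomial with parameters $n'$ and

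$$\hat r=\frac{re^s+\epsilon\omega\xi}{1-r+re^s+\epsilon\omega\xi}=r+sr(1-r)+\epsilon\omega\xi+O(\mathcal E),\qquad\mathcal E=\frac{r(1-r)}{\bar N^2}+\frac{r\xi+\epsilon\xi}{\bar N}.$$

If $n'=0$, set $r'=\hat r$ and $\xi'=0$.

Let $\tilde n$ be binomial with parameters $N-1$ and $\chi$. The expansion $\frac1n=\frac1{n+1}+\frac1{(n+1)(n+2)}+O(n^{-3})$ gives

$$N\chi\,E(1/\tilde n;\tilde n\ge1)=1+\frac1{N\chi}+O(\bar N^{-2}).$$

Multiplying this by $\omega\xi/(1-r+re^s+\epsilon\omega\xi)$ gives $E\xi'$. Moreover $E(r'\xi')=\hat r\,E\xi'$. Since $L\le\vartheta\bar N$, we obtain

$$E\xi'=\xi-\frac{L'-1+O(\vartheta)}{\bar N}\,\xi+O\Big(\frac{r\xi}{\bar N}\Big),\tag{10}$$

$$E(r'\xi')\le\Big(1-\frac L{2\bar N}\Big)r\xi+O(\vartheta\epsilon\xi).\tag{11}$$

We have $E(1/n';n'\ge1)=(1+O(\xi+1/\bar N))/\bar N$. The third and fourth central moments of $r'$, given $n'$, are $O(\hat r(1-\hat r)/n'^2)$. For a function $\varphi$ on $[0,1]$ with four bounded derivatives, Taylor's formula therefore gives

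$$E\varphi(r')=\varphi(r)+\frac{r(1-r)}{\bar N}\Big(\alpha\varphi'+\frac{\varphi''}2\Big)(r)+\epsilon\omega\xi\,\varphi'(0)+O(\mathcal E).\tag{12}$$

At time 1 the three probabilities are $\nu$, $\nu\epsilon^2$, and $\nu\epsilon$, the last being absent if there is no bridge. For $\varphi(0)=0$, the same computations give

$$E\xi_1=\epsilon\big(1+O(1/\bar N)\big),\qquad E(r_1\xi_1)=O(\epsilon^3),\qquad E\varphi(r_1)=\epsilon^2\big(\varphi'(0)+O(1/\bar N)\big).$$

*Summation.* Let $S_1,S_2,S_3$ be the expected sums of $\xi$, $r\xi$, and $r(1-r)$ over $1\le n<\tau'$. They are finite by Lemma 5(a). Put $I=\epsilon^2+\epsilon\omega S_1$. Summing (11) gives

$$S_2/\bar N=O\big((\epsilon^3+\vartheta\epsilon S_1)/L\big)=O(\vartheta I/L).$$

On regular excursions $\xi_{\tau'}=0$, so $E\xi_{\tau'}=O(N\epsilon^{5/2})$. If there is a bridge, summing (10) now gives

$$S_1=\epsilon\bar N\,\frac{1+O(1/\bar N)}{L'-1+O(\vartheta)},\qquad\text{whence}\qquad I=\epsilon^2\frac{\bar N}{L'-1}\big(1+O(\vartheta/L)\big).$$

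If there is no bridge, $I=\epsilon^2$.

Next apply (12) to the nonnegative solution of $\alpha\varphi'+\varphi''/2=-1$ with $\varphi(0)=\varphi(1)=0$. Summing gives $S_3=O(\bar NI)$. The expected sum of $\mathcal E$ is therefore $O(\vartheta I/L)$.

Finally, apply (12) to Kimura's function [14], $F(r)=(1-e^{-2\alpha r})/(1-e^{-2\alpha})$, for which $\alpha F'+F''/2=0$. We obtain

$$EF(r_{\tau'})=F'(0)\,I\,\big(1+O(\vartheta/L)\big).$$

On regular excursions, $F(r_{\tau'})$ is the indicator of $\{X_\tau\in\mathcal C_j\}$. The remaining error $O(\epsilon^{5/2})$ is $O(\vartheta I/L)$. Inserting the values of $L'$ completes the proof. □

**2.3. The annealed algorithms.** We now take $S=\{0,1\}^\ell$ in section 1.2, with $q$ flipping one uniformly chosen bit.

THEOREM 4. (a) *Let $\ell,N\ge2$. For $\tilde Q_\beta$, the zeros of $W$ are optimal for every $f$ if and only if $N>\ell$.*

(b) *Let $a>0$ and $\delta\in(0,1)$. There are $C_2,c_2>0$ such that, for all large $\ell$ and all $N\ge C_2\ell$, some $f:S\to[0,1]$ has the following property. For $Q_\beta$, the virtual energy has a unique zero $(y)$, and*

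$$f(y)\ge\min f+c_2\min\big(1,\,2^{(1-\delta)\ell}/N^2\big).$$

*Under any schedule with $c_0>c$, the algorithm converges in probability to $(y)$.*

*Proof.* (a) Theorem 2 covers $N>\ell$. For $N\le\ell$, let $f(\mathbf 0)=0$ and $f(x)=a(\ell+1-d(\mathbf 0,x))$ for $x\ne\mathbf 0$.

Every arrow costs at least $a$. By Lemma 3(a) and the inequality $\ell\ge N$, an arrow leaving $\mathbf 0$ or $\mathbf 1$ costs at least $Na$. Every spanning tree thus costs at least $Na+(2^\ell-2)a$.

This value is attained by a tree directed toward $\mathbf 1$. Send $\mathbf 0$ to a neighbor by $N$ simultaneous mutations, and send every other point except $\mathbf 1$ to a neighbor with one more 1. Hence $W(\mathbf 1)=0$, although $\mathbf 1$ is not optimal.

(b) Take the points of Lemma 4 with $k=4$. For each odd $i<K$, flip a bit of $x_i$ in which it differs from $x_{i-1}$ but agrees with $x_{i+1}$. Put

$$J=\big\lfloor\min(K,N^2)/2\big\rfloor,\qquad b=\frac{\min(a,1)}{20},\qquad\Delta=\frac bN,$$

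and keep $x_0,\dots,x_{2J}$ as the ridge. The distance $d(x_i,x_{i+1})$ is now $7$ for even $i$ and $9$ for odd $i$. All other distances on the ridge are at least $10$. Define

$$f(x_{2j})=\frac{j\Delta}{N+8},\qquad f(x_{2j+1})=f(x_{2j})+\Delta,\qquad f=1\text{ off the ridge}.$$

On the ridge, $0\le f\le b$. Choose $C_2$ so that $N\min(a,1/2)\ge a\ell+10a+10$.

By Lemma 3(a), losing all ridge individuals costs at least $N\min(a,1/2)$. From any uniform population off the ridge, the ridge is reached at cost at most $a\ell$. So (8) gives $W\ge10a+10$ off the ridge.

Consider paths between ridge points that cost less than $10a+10$. Along them a ridge individual is always present. Each generation that the main line spends off the ridge then costs at least $1-b$. Between nonconsecutive ridge points, the main line makes at least ten mutations and spends at least nine generations off the ridge. Thus

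$$U(x_i,x_j)\ge10a+9(1-b)\qquad\text{if }|i-j|\ge2.\tag{13}$$

For consecutive ridge points $x,y$ at distance $d\in\{7,9\}$, we claim that

$$U(x,y)=da+(d-1)(1-f(x))+N(f(y)-f(x))^+.\tag{14}$$

This cost is achieved by carrying one individual along a geodesic and then selecting it $N$ times. It is at most $da+d-1+b$. A path with more than $d$ mutations costs at least $(d+1)a+(d-1)(1-b)$, which is larger.

In a path with exactly $d$ mutations, all of them lie on the main line, which follows a geodesic. Until the last mutation, $x$ is the only ridge type, so the main line pays at least $(d-1)(1-f(x))$. Afterward $x$ must be removed by a selection, at cost at least $N(f(y)-f(x))^+$. This proves (14).

It follows that $U(x_{i+1},x_i)-U(x_i,x_{i+1})$ equals $-(N+6)\Delta$ for even $i$ and $(N+7)\Delta$ for odd $i$. Apply (8) to $\{x_0,\dots,x_i\}$. By (13) and the bound off the ridge, every incoming term other than that of $x_{i+1}\to x_i$ is at least $U(x_i,x_{i+1})+1/2$. Therefore

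$$W(x_i)\ge\min\big(W(x_{i+1})+U(x_{i+1},x_i)-U(x_i,x_{i+1}),\ 1/2\big).$$

For odd $i$ the right side is positive. For even $i<2J$, two applications give

$$W(x_i)\ge\min\big(W(x_{i+2})+\Delta,\ 1/2-(N+6)\Delta\big)>0.$$

The only zero of $W$ is thus $(x_{2J})$, and $f(x_{2J})-\min f=Jb/(N(N+8))$. □

*Remark.* Part (b) is consistent with the convergence theorem of [6], because the smallest gap of $f$ is at most of order $N^{-2}$. It shows that no finite population makes $Q_\beta$ exact for all $f$, whereas $\ell+1$ individuals do so for $\tilde Q_\beta$. We have not proved that the power $N^{-2}$ in (b) is optimal. Nor does the bound $c\le aR$ of Theorem 2 settle the general comparison of the two critical heights asked for in [6].
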